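\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\tr}{\operatorname{tr}}

\title{A comparison proof for the deflation--Riccati computation\\ of stochastic available storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

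\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ackermann and Reis that their
deflation--Riccati algorithm computes the available storage of a linear system
with multiplicative noise. The theorem assumes finite available storage,
observability, and regular feasibility of the terminal problem when that problem
has both states and inputs. Our proof works with all symmetric solutions of the
KYP inequality and rests on one comparison lemma. Applied to the zero matrix,
the lemma shows that the initial output feedback is stabilizing and that the
semidefiniteness constraint is redundant. Applied to the Newton iterates, it
gives stability, monotonicity, and boundedness together. Positive definiteness
of the minimal solution is not needed, and observability can be relaxed to
$\beta$-detectability, which is also necessary for the first step of the
algorithm.
\end{abstract}

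\section{Introduction}

A passive system can return only a bounded amount of energy through its ports.
The sharp bound, as a function of the initial state, is its available storage.
The systems studied here have the form
\begin{equation}
\label{eq:system}
\begin{aligned}
dx(t)&=(Ax(t)+Bu(t))\,dt+\sum_{j=1}^q(A_jx(t)+B_ju(t))\,dW_j(t),\\
y(t)&=Cx(t)+Du(t),
\end{aligned}
\end{equation}
with constant real coefficients, state in $\R^n$, and input and output in
$\R^m$. For the initial state $x(0)=x_0$, the available storage is
\[
H_{\rm a}(x_0)=\sup_{t>0}\,\sup_{u}\,
\EE\Big[-\int_0^t u(s)^\top y(s)\,ds\Big].
\]
If it is finite, then $H_{\rm a}(x_0)=\frac12x_0^\top X_-x_0$, where $X_-$ is
the least positive semidefinite solution of a Kalman--Yakubovich--Popov (KYP)
inequality $\cM(X)\preceq0$. This description goes back to \cite{Willems1972};
see \cite{Hughes2018} for nonminimal deterministic systems and \cite{AKT} for
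\eqref{eq:system}.

Ackermann and Reis \cite{AR} compute $X_-$ by a loop transformation, a recursive
deflation of singular input directions, and Newton's method for the terminal
Riccati equation. Deterministic predecessors of the deflation appear in
\cite{PoloniReis2012,WeissWangSpeyer1994}. The main result
\cite[Theorem~5.1]{AR} states that the algorithm is correct if $H_{\rm a}$ is
finite, the system is observable, and the terminal problem is regularly feasible
whenever it has both states and inputs. We know of no earlier proof other than
the one given there.

That proof carries the constraint $X\succeq0$ through all levels, although the
terminal solvers do not enforce it. To identify their output with the constrained
minimum, it takes $X_-\succ0$ from \cite{AKT}, propagates this property by a rank
count, and applies two perturbation arguments
\cite[Remark~3.8 and Theorem~4.5]{AR}. It also has separate stability arguments
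for the output feedback \cite[Proposition~3.1]{AR}, based on results of
\cite{Damm2004}, and for the Newton feedbacks
\cite[Lemma~4.3 and Theorem~4.4]{AR}.

We drop the constraint and replace all of these arguments by one lemma. Suppose
that a symmetric matrix satisfies the reverse KYP inequality along some
feedback, with a detectable residual. If this matrix lies below \emph{one}
symmetric KYP solution, then the feedback is stabilizing and the matrix lies
below \emph{all} symmetric solutions. The zero matrix with the output feedback
is such a pair, so the constraint $X\succeq0$ is redundant from the outset. Each
Newton iterate with its Riccati feedback is such a pair as well. The algorithm
therefore finds the least symmetric solution, and nothing remains to be
identified. With the other hypotheses unchanged, this argument requires only
$\beta$-detectability in place of observability.

The tools are classical. The monotone Newton scheme is due to
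\cite{Kleinman1968,Wonham1968}. It is developed for rational Riccati equations
in \cite{Damm2004,DammHinrichsen2001}; a recent version under strict feasibility
is \cite[Theorem~1]{CaoWangCao2026}. The stability part of our lemma is a form of
the Lyapunov criterion under detectability \cite{Damm2004,Damm2007}, which we
prove by separating two cones. The algorithm is that of \cite{AR}, and our
verification of a deflation step is a shortened form of the algebra there. Our
contribution is the common treatment of the loop transformation and the Newton
steps, and the resulting removal of the sign constraint. No result of the cited
works is assumed in the proofs.

Section~\ref{sec:preliminaries} fixes the setting and includes a proof of the
description of $H_{\rm a}$. Section~\ref{sec:deflation} contains the comparison
lemma and treats the loop transformation and deflation. Newton's method follows
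in Section~\ref{sec:riccati}, and the algorithm and the main theorem in
Section~\ref{sec:algorithm}. All statements refer to exact arithmetic.

\section{Symmetric KYP solutions and available storage}
\label{sec:preliminaries}

Let $W$ be a $q$-dimensional Brownian motion with augmented natural filtration
$(\mathcal F_t)_{t\ge0}$. Initial states are deterministic. A control $u$ is
admissible if it is progressively measurable and
$\EE\int_0^t\|u\|^2\,ds<\infty$ for every $t$. The supremum defining $H_{\rm a}$
runs over these controls.

\paragraph{Notation.}
The space $\Sym^n$ of real symmetric matrices carries the Loewner order
$\preceq$, to which the words ``least'' and ``minimal'' both refer. Its cones of
positive semidefinite and positive definite matrices are $\Sym^n_+$ and
$\Sym^n_{++}$. A dagger denotes the Moore--Penrose inverse. Empty matrices are
permitted, and the $0\times0$ matrix counts as definite. For a process $x$, we
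write $Nx\equiv0$ if $Nx(t)=0$ almost surely for every $t$, and we say that $x$
\emph{decays} if $\EE\|x(t)\|^2\to0$ as $t\to\infty$.

\begin{definition}
System \eqref{eq:system} is \emph{observable} if every solution with $u=0$ and
$Cx\equiv0$ is zero. It is \emph{$\beta$-detectable} if every such solution
decays.
\end{definition}

\subsection{KYP data and closed loops}

A KYP problem is given by $A,B,A_j,B_j$ and matrices $Q\in\Sym^n$,
$S\in\R^{n\times m}$, $R\in\Sym^m$. For $X\in\Sym^n$ put
\begin{equation}
\label{eq:kyp}
\begin{aligned}
\cM(X)={}&\begin{bmatrix}Q&S\\S^\top&-R\end{bmatrix}
+[I\ \ 0]^\top X[A\ \ B]+[A\ \ B]^\top X[I\ \ 0]\\
&+\sum_{j=1}^q[A_j\ \ B_j]^\top X[A_j\ \ B_j]
=:\begin{bmatrix}\mathcal H(X)&\mathcal G(X)\\
\mathcal G(X)^\top&-R_X\end{bmatrix}.
\end{aligned}
\end{equation}
In particular, $\mathcal G(X)=S+XB+\sum_jA_j^\top XB_j$ and
$R_X=R-\sum_jB_j^\top XB_j$. We work with the solution set
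\[
\cX=\{X\in\Sym^n\mid\cM(X)\preceq0\},
\]
in which no sign is imposed on $X$. The \emph{passivity data} of
\eqref{eq:system} are $Q=0$, $S=-C^\top$, $R=D+D^\top$. For these data the
quadratic form of $\cM(0)$ at $(x,u)$ equals $-2u^\top y$.

For any data and any admissible control, It\^o's formula gives
\begin{equation}
\label{eq:ito}
\EE[x(t)^\top Xx(t)]-x_0^\top Xx_0
=\EE\int_0^t\begin{bmatrix}x\\u\end{bmatrix}^\top
\big(\cM(X)-\cM(0)\big)\begin{bmatrix}x\\u\end{bmatrix}ds.
\end{equation}

Given a feedback $\Phi\in\R^{m\times n}$, we call a solution of the state
equation with $u=\Phi x$ a \emph{$\Phi$-trajectory}. With $A_\Phi=A+B\Phi$ and
$A_{j,\Phi}=A_j+B_j\Phi$, define
\[
\cM_\Phi(X)=\begin{bmatrix}I\\\Phi\end{bmatrix}^\top\cM(X)
\begin{bmatrix}I\\\Phi\end{bmatrix},
\qquad
\cL_\Phi(X)=A_\Phi^\top X+XA_\Phi+\sum_{j=1}^qA_{j,\Phi}^\top XA_{j,\Phi}.
\]
Thus $\cL_\Phi$ is the linear part of the affine map $\cM_\Phi$. Along a
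$\Phi$-trajectory, \eqref{eq:ito} yields
\begin{equation}
\label{eq:semigroup}
\frac{d}{dt}\EE[x^\top Xx]=\EE[x^\top\cL_\Phi(X)x],
\qquad
\EE[x(t)^\top Xx(t)]=x_0^\top e^{t\cL_\Phi}(X)x_0.
\end{equation}
In particular, $e^{t\cL_\Phi}$ maps $\Sym^n_+$ into itself for $t\ge0$.

\begin{definition}
A feedback $\Phi$ is \emph{stabilizing} if it has a \emph{certificate}, that is,
a matrix $P\succ0$ with $\cL_\Phi(P)\prec0$. A matrix $N$ \emph{detects} $\Phi$
if every $\Phi$-trajectory with $Nx\equiv0$ decays.
\end{definition}

The first notion is exponential mean-square stability. Indeed, a certificate
satisfies $\cL_\Phi(P)\preceq-\gamma P$ for some $\gamma>0$, so all
$\Phi$-trajectories decay exponentially by \eqref{eq:semigroup}. Conversely,
under exponential decay, $\int_0^\infty e^{t\cL_\Phi}(I)\,dt$ is a certificate.

\subsection{The available-storage matrix}

The following fact is quoted in \cite{AR} from
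\cite[Proposition~8.4 and Remark~8.5]{AKT}. We add a proof to keep the paper
self-contained.

\begin{proposition}
\label{prop:storage}
If $H_{\rm a}$ is finite on $\R^n$, then for the passivity data the set
$\cX\cap\Sym^n_+$ has a least element $X_-$, and
$H_{\rm a}(x_0)=\frac12x_0^\top X_-x_0$ for all $x_0$.
\end{proposition}

\begin{proof}
Since $u^\top y$ vanishes with $u$, the value $2H_{\rm a}(x_0)$ is the supremum
of $f(x_0,u)=-2\EE\int_0^\infty u^\top y\,ds$ over the vector space
$\mathcal A_0$ of admissible controls that vanish after a deterministic time.
The function $f$ is a quadratic form in $(x_0,u)$ and is bounded above in $u$. On
a finite-dimensional subspace $\mathcal U\subset\mathcal A_0$ it therefore has a
maximizer $\sum_i(x_0)_iu_i$ that is linear in $x_0$, and the maximum is
$x_0^\top X_{\mathcal U}x_0$ with $X_{\mathcal U}\succeq0$. Along the directed
family of these subspaces, the maxima increase to $2H_{\rm a}(x_0)$. By
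polarization, $X_{\mathcal U}$ converges to a matrix $X_-\succeq0$ with
$x_0^\top X_-x_0=2H_{\rm a}(x_0)$.

Fix $t>0$ and $v\in\R^m$. Up to a null set, each $u_i$ is a nonanticipating
functional of $W$. Let $\tilde u_i$ be the same functional of
$W(t+\cdot)-W(t)$, a Brownian motion independent of $\mathcal F_t$. The control
equal to $v$ on $[0,t]$ and to $\sum_ix(t)_i\,\tilde u_i(\cdot-t)$ afterwards
belongs to $\mathcal A_0$. Evaluating $f$ at this control gives, by linearity and
independence,
\[
-2\EE\int_0^tv^\top y\,ds+\EE[x(t)^\top X_{\mathcal U}x(t)]\le x_0^\top X_-x_0.
\]
Pass to the limit in $\mathcal U$, apply \eqref{eq:ito}, divide by $t$, and let
$t\downarrow0$. It follows that the quadratic form of $\cM(X_-)$ is nonpositive
at $(x_0,v)$, so $X_-\in\cX$. Finally, for $X\in\cX\cap\Sym^n_+$ and any
admissible control, \eqref{eq:ito} gives
$-2\EE\int_0^tu^\top y\,ds\le x_0^\top Xx_0$. Hence $X_-\preceq X$.
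\end{proof}

\section{Comparison, loop transformation, and deflation}
\label{sec:deflation}

\subsection{The comparison lemma}

The lemma holds for arbitrary KYP data.

\begin{lemma}
\label{lem:comparison}
Let $\Phi$ be a feedback.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\Phi$ is stabilizing, then the Lyapunov equation $\cM_\Phi(X)=0$ has a
unique solution $X_\Phi\in\Sym^n$, and $X_\Phi\preceq X$ for all $X\in\cX$.
\item Let $Y\in\Sym^n$ satisfy $\cM_\Phi(Y)=N^\top N$, where $N$ detects $\Phi$,
and let $Y\preceq\widehat X$ for some $\widehat X\in\cX$. Then $\Phi$ is
stabilizing, and
\[
Y\preceq X_\Phi\preceq X\qquad\text{for all }X\in\cX.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi$ be stabilizing and $\cL_\Phi(Z)\preceq0$. Along any $\Phi$-trajectory,
$\EE[x^\top Zx]$ is nonincreasing and tends to zero, so $Z\succeq0$. Thus
$\cM_\Phi(X)\preceq\cM_\Phi(X')$ implies $X'\preceq X$. In particular, the affine
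map $\cM_\Phi$ is injective, hence bijective. This proves (a), and it reduces (b)
to the existence of a certificate.

Suppose there is none. Then the convex cones $\cL_\Phi(\Sym^n_{++})$ and
$-\Sym^n_{++}$ are disjoint. Separating them gives a nonzero
$\Sigma=\sum_i\xi_i\xi_i^\top\succeq0$ with $\tr(\Sigma\cL_\Phi(P))\ge0$ for all
$P\succ0$, and by continuity for all $P\succeq0$. Let $x_i$ be the
$\Phi$-trajectory starting at $\xi_i$. By \eqref{eq:semigroup}, for every
$P\succeq0$,
\[
\frac{d}{dt}\sum_i\EE[x_i^\top Px_i]
=\sum_i\EE[x_i^\top\cL_\Phi(P)x_i]
=\tr\big(\Sigma\,\cL_\Phi(e^{t\cL_\Phi}(P))\big)\ge0.
\]
The choice $P=\widehat X-Y$ has $\cL_\Phi(P)\preceq-N^\top N$. It forces
$Nx_i\equiv0$, so every $x_i$ decays. The choice $P=I$ gives
$\sum_i\EE\|x_i(t)\|^2\ge\tr\Sigma>0$ for all $t$, a contradiction.
\end{proof}

\subsection{Output feedback and redundancy of the sign constraint}

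Consider the passivity data, let $H_{\rm a}$ be finite, and fix
$K\in\Sym^m_{++}$. Since $D+D^\top\succeq R_{X_-}\succeq0$, the matrix
$I+KD=K(K^{-1}+D)$ is invertible. The loop $u=v-Ky$ therefore reads $u=Fx+Lv$
with
\[
L=(I+KD)^{-1},\qquad F=-LKC.
\]
The transformed data are defined by
\begin{equation}
\label{eq:loop}
\begin{gathered}
{}[\widehat A\ \ \widehat B]=[A\ \ B]T,\qquad
[\widehat A_j\ \ \widehat B_j]=[A_j\ \ B_j]T,\\
\widehat{\cM}(0)=T^\top\cM(0)T,\qquad
T=\begin{bmatrix}I&0\\F&L\end{bmatrix}.
\end{gathered}
\end{equation}
By \eqref{eq:kyp}, $\widehat{\cM}(X)=T^\top\cM(X)T$ for all $X$, so the set $\cX$
is unchanged. The zero feedback for the new data has the same closed loop as $F$
for the old data.

\begin{proposition}
\label{prop:loop}
If $H_{\rm a}$ is finite and \eqref{eq:system} is $\beta$-detectable, then $F$ is
stabilizing and
\begin{equation}
\label{eq:invariant}
\emptyset\ne\cX\subset\Sym^n_+.
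\end{equation}
In particular, $X_-$ is the least element of $\cX$.
\end{proposition}

\begin{proof}
For $u=Fx$ we have $u=-Ky$, hence $-2u^\top y=2u^\top K^{-1}u$. This says that
$\cM_F(0)=N^\top N$ with $N=\sqrt2K^{-1/2}F$. Since $\ker N=\ker F=\ker C$, an
$F$-trajectory with $Nx\equiv0$ has zero input and satisfies $Cx\equiv0$, so it
decays. Apply Lemma~\ref{lem:comparison}(b) with $Y=0$ and $\widehat X=X_-$.
\end{proof}

Replacing $D$ by its symmetric part changes neither $u^\top y$ nor $\cM$ nor
$\beta$-detectability. The variant of the loop in \cite[Section~3.1]{AR} that
uses $R/2$ for $D$ is therefore covered as well.

\subsection{The deflation step}

We return to general data and recall the construction of
\cite[Sections~3.2 and~3.4]{AR} in block form. Let $R$ be singular. Choose an
orthogonal matrix $[U_1\ \ U_0]$ with $\im U_0=\ker R$, and put
\[
E=[BU_0\ \ B_1U_0\ \cdots\ B_qU_0],\qquad
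J=[-SU_0\ \ 0\ \cdots\ 0],\qquad
X_{\rm p}=J(E^\top J)^\dagger J^\top.
\]
Choose an orthogonal matrix $[V\ \ \bar V]$ with $\im\bar V=\im E$. The reduced
data are
\begin{equation}
\label{eq:reduced}
\begin{gathered}
{}[A^+\ \ B^+]=V^\top[A\ \ B]T_{\rm d},\qquad
[A_j^+\ \ B_j^+]=V^\top[A_j\ \ B_j]T_{\rm d},\\
\cM^+(0)=T_{\rm d}^\top\cM(X_{\rm p})T_{\rm d},\qquad
T_{\rm d}=\begin{bmatrix}V&\bar V&0\\0&0&U_1\end{bmatrix}.
\end{gathered}
\end{equation}
The reduced state dimension $n^+$ is the number of columns of $V$, and
$n^++m^+=n+m-\dim\ker R$. A feedback $\Phi$ with certificate $P$ is transported
by
\begin{equation}
\label{eq:transport}
V_P=V-\bar V(\bar V^\top P\bar V)^{-1}\bar V^\top PV,\qquad
\Phi^+=\begin{bmatrix}\bar V^\top V_P\\U_1^\top\Phi V_P\end{bmatrix},\qquad
P^+=V_P^\top PV_P.
\end{equation}
In the notation of \cite[Theorem~3.9]{AR}, $V_P=\mathcal VT_P$. We view the
transport as a projection that is orthogonal with respect to a Lyapunov matrix,
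a familiar device in model reduction; see, e.g., \cite{Pulch2017}.

\begin{proposition}
\label{prop:deflation}
Let $R$ be singular and let \eqref{eq:invariant} hold. Then $E^\top J\succeq0$,
and the solution set $\cX^+$ of the reduced problem satisfies
\[
\cX=X_{\rm p}+V\cX^+V^\top,\qquad\emptyset\ne\cX^+\subset\Sym^{n^+}_+.
\]
If $P$ is a certificate for $\Phi$, then $P^+$ is a certificate for $\Phi^+$.
\end{proposition}

\begin{proof}
Let $X\in\cX$. From $X\succeq0$ and
$0\preceq U_0^\top R_XU_0=-\sum_j(B_jU_0)^\top X(B_jU_0)$ we get $XB_jU_0=0$ and
$U_0^\top R_XU_0=0$. As $\cM(X)$ is semidefinite, the latter equation forces
$\mathcal G(X)U_0=0$. Together these relations say that $XE=J$. Hence
$E^\top J=E^\top XE\succeq0$, and
\[
X-X_{\rm p}=X^{1/2}(I-\Pi)X^{1/2},
\]
where $\Pi$ is the orthogonal projector onto $\im(X^{1/2}E)$. This matrix is
positive semidefinite and annihilates $E$. Thus $X_{\rm p}E=J$, and
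$X=X_{\rm p}+VZV^\top$ for a unique $Z$, which is positive semidefinite.

Now let $X=X_{\rm p}+VZV^\top$ with arbitrary $Z\in\Sym^{n^+}$. Then $XE=J$, so
$\cM(X)$ annihilates $\{0\}\times\ker R$, the orthogonal complement of
$\im T_{\rm d}$. By \eqref{eq:kyp}, \eqref{eq:reduced}, and
$V^\top[I\ \ 0]T_{\rm d}=[I\ \ 0]$, we have
$T_{\rm d}^\top\cM(X)T_{\rm d}=\cM^+(Z)$. Hence $X\in\cX$ if and only if
$Z\in\cX^+$, which proves the assertions on $\cX^+$.

For the transport, note that $V^\top V_P=I$ and $\bar V^\top PV_P=0$. So
$P^+\succ0$, and $\Pi_P=V_PV^\top$ is the orthogonal projector onto $\im V_P$ for
the inner product $\langle a,b\rangle_P=a^\top Pb$. Since $V^\top E=0$, the
reduced closed-loop matrices are $V^\top A_\Phi V_P$ and $V^\top A_{j,\Phi}V_P$.
For $z\ne0$ and $x=V_Pz$ it follows that
\[
z^\top\cL^+_{\Phi^+}(P^+)z
=2\langle x,\Pi_PA_\Phi x\rangle_P+\sum_{j=1}^q\|\Pi_PA_{j,\Phi}x\|_P^2
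\le x^\top\cL_\Phi(P)x<0.\qedhere
\]
\end{proof}

\section{The terminal problem and Newton's method}
\label{sec:riccati}

In this section the data are arbitrary, subject to the following hypothesis from
\cite{AR}.

\begin{assumption}[Regular feasibility]
\label{ass:regular}
Some $\widehat X\in\cX$ satisfies $R_{\widehat X}\succ0$.
\end{assumption}

Whenever $R_X\succ0$, put $\Gamma(X)=R_X^{-1}\mathcal G(X)^\top$ and
$\mathcal R(X)=\mathcal H(X)+\mathcal G(X)R_X^{-1}\mathcal G(X)^\top$. Completing
the square gives, for every feedback $\Phi$,
\begin{equation}
\label{eq:square}
\mathcal R(X)=\cM_\Phi(X)+(\Gamma(X)-\Phi)^\top R_X(\Gamma(X)-\Phi).
\end{equation}
Starting from a feedback $\Phi_0$, the Newton--Lyapunov iteration
\cite[(4.4)--(4.5)]{AR} for $\mathcal R(X)=0$ is
\begin{equation}
\label{eq:newton}
\cM_{\Phi_i}(X_i)=0,\qquad\Phi_{i+1}=\Gamma(X_i),\qquad i=0,1,2,\ldots
\end{equation}

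\begin{proposition}
\label{prop:newton}
Let Assumption~\ref{ass:regular} hold and let $\Phi_0$ be stabilizing. Then
\eqref{eq:newton} is well defined, every $\Phi_i$ is stabilizing, and $X_i$
increases to a matrix $X_*$ that is the least element of $\cX$. Moreover,
$R_{X_*}\succ0$ and $\mathcal R(X_*)=0$.
\end{proposition}

\begin{proof}
Suppose that $\Phi_i$ is stabilizing. By Lemma~\ref{lem:comparison}(a), $X_i$
exists and is a lower bound for $\cX$. Hence
$R_{X_i}\succeq R_{\widehat X}\succ0$, and $\Phi_{i+1}$ is defined. Using
\eqref{eq:square} with $\Phi_{i+1}$ and with $\Phi_i$, we obtain
\[
\cM_{\Phi_{i+1}}(X_i)=\mathcal R(X_i)=N_i^\top N_i,
\qquad N_i=R_{X_i}^{1/2}(\Phi_{i+1}-\Phi_i).
\]
A $\Phi_{i+1}$-trajectory with $N_ix\equiv0$ is a $\Phi_i$-trajectory, so it
decays. Lemma~\ref{lem:comparison}(b) with $Y=X_i$ now shows that $\Phi_{i+1}$ is
stabilizing and that $X_i\preceq X_{i+1}$.

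By induction, $X_i$ increases to a lower bound $X_*$ of $\cX$, and
$R_{X_*}\succeq R_{\widehat X}\succ0$. Consequently $\Phi_i\to\Gamma(X_*)$, so
$N_i\to0$ and $\mathcal R(X_*)=0$. Since $\mathcal R(X_*)$ is the Schur
complement of $-R_{X_*}$ in $\cM(X_*)$, we conclude that $X_*\in\cX$.
\end{proof}

\begin{remark}
Although it is not needed below, \cite[Theorem~4.5]{AR} also follows for general
data. If $\cX\cap\Sym^n_+$ has a positive definite least element, that element
equals $X_*$; otherwise, as observed there, a small step from it towards $X_*$
would contradict minimality. Further, \eqref{eq:square} with $\Phi=\Gamma(X_*)$
gives $D\mathcal R(X_*)=\cL_{\Gamma(X_*)}$. As a limit of the stable operators
$\cL_{\Phi_i}$, this derivative has its spectrum in the closed left half-plane.
\end{remark}

\section{Correctness of the deflation--Riccati algorithm}
\label{sec:algorithm}

We now state the algorithm of \cite[Section~5]{AR}. Objects at deflation level
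$k$ carry the superscript $(k)$, and $n_k$, $m_k$ are the state and input
dimensions at that level.

\begin{enumerate}[label=\textbf{\arabic*.},leftmargin=2.5em]
\item Fix any $K\in\Sym^m_{++}$ and take the transformed passivity data
\eqref{eq:loop} as level $0$. Pick any certificate $P^{(0)}$ for $\Phi^{(0)}=0$.

\item As long as $n_k,m_k>0$ and $R^{(k)}$ is singular, pass to level $k+1$ by
\eqref{eq:reduced} and \eqref{eq:transport}. Call the last level $\ell$.

\item If $n_\ell=0$, let $X_*$ be the empty matrix. If $n_\ell>0=m_\ell$, let
$X_*$ solve the Lyapunov equation $\cM^{(\ell)}(X)=0$. Otherwise, let $X_*$ be the
limit of \eqref{eq:newton} for the data of level $\ell$, with
$\Phi_0=\Phi^{(\ell)}$.

\item Write $X_*=Z_\ell Z_\ell^\top$, and for $k=\ell-1,\ldots,0$ form
\[
Z_k=\begin{bmatrix}J^{(k)}(H_k^\dagger)^{1/2}&V^{(k)}Z_{k+1}\end{bmatrix},
\qquad H_k=(E^{(k)})^\top J^{(k)}.
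\]
\end{enumerate}

Observable systems are $\beta$-detectable, so the following statement contains
\cite[Theorem~5.1]{AR}.

\begin{theorem}
\label{thm:main}
Let \eqref{eq:system} be $\beta$-detectable, and let $H_{\rm a}$ be finite on
$\R^n$. Then Steps~1 and~2 are well defined and end at a finite level $\ell$. If
$n_\ell>0$ and $m_\ell>0$, suppose in addition that
Assumption~\ref{ass:regular} holds at that level. Then Steps~3 and~4 are well
defined, $X_*$ is the least positive semidefinite solution of the terminal KYP
inequality, and
\[
X_-=Z_0Z_0^\top,\qquad
H_{\rm a}(x_0)=\tfrac12\|Z_0^\top x_0\|^2\quad\text{for all }x_0\in\R^n.
\]
\end{theorem}

\begin{proof}
At level $0$, Proposition~\ref{prop:loop} provides a certificate and property
\eqref{eq:invariant}. Proposition~\ref{prop:deflation} passes both to each later
level. The integer $n_k+m_k$ drops at every step, so $\ell$ is finite.

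The matrix $X_*$ exists and is the least element of the nonempty set
$\cX^{(\ell)}$. This is trivial if $n_\ell=0$ and is
Proposition~\ref{prop:newton} otherwise. That proposition includes the case
$m_\ell=0$, in which Assumption~\ref{ass:regular} is automatic and every iterate
solves $\cM^{(\ell)}(X)=0$. By \eqref{eq:invariant}, $X_*\succeq0$. Thus $X_*$ is
also the least positive semidefinite solution, and $Z_\ell$ exists.

By Proposition~\ref{prop:deflation}, $H_k\succeq0$, and the order-preserving map
$Z\mapsto X_{\rm p}^{(k)}+V^{(k)}Z(V^{(k)})^\top$ takes $\cX^{(k+1)}$ onto
$\cX^{(k)}$. It sends $Z_{k+1}Z_{k+1}^\top$ to $Z_kZ_k^\top$. Hence $Z_0Z_0^\top$
is the least element of $\cX^{(0)}=\cX$, which is $X_-$ by
Proposition~\ref{prop:loop}. Proposition~\ref{prop:storage} gives the formula
for $H_{\rm a}$.
\end{proof}

\begin{remark}[Necessity of detectability]
Step~1 is impossible without $\beta$-detectability. A zero-input solution with
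$Cx\equiv0$ is an $F$-trajectory, and so it must decay if a certificate exists.

For an illustration, take the scalar system without noise with $B=D=1$ and $C=0$,
for which $X_-=0$. If $A=-1$, then $\cX=[0,4]$, and Theorem~\ref{thm:main}
applies although the system is unobservable and $X_-$ is singular. If $A=1$, then
$\beta$-detectability fails, $\cX=[-4,0]$, and the sign constraint is no longer
redundant.
\end{remark}

\section{Conclusions}

The initial output feedback and the Newton steps of the deflation--Riccati
algorithm are instances of the same comparison lemma. For a $\beta$-detectable
system with finite available storage, the first instance makes every symmetric
KYP solution positive semidefinite, and deflation preserves this property. Under
terminal regular feasibility, the remaining instances lead to the least symmetric
solution, which is then the available-storage matrix.

\end{document}
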